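# A Short Proof of Convergence in Asymmetric Cyclic Matching Pennies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kleinberg, Ligett, Piliouras and Tardos exhibited a three-player game in which learning does far better than equilibrium play. From every starting point off the diagonal, the replicator dynamics approaches a cycle of six socially optimal outcomes. Their proof combines several potential functions with a detailed study of how trajectories rotate, and it assumes that the payoff parameter $M$ is at least 7.

We give an elementary proof of about one page, valid for every $M>0$. It uses one potential function: the gap between the largest and smallest of the players' log-odds. This gap always increases, which drives play to the boundary of the strategy space. Every boundary point outside the cycle is then excluded by running time backward.

**Keywords:** Learning Dynamics, Replicator Equation, Matching Pennies, Limit Sets

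## 1 Introduction

Players who learn need not settle at a Nash equilibrium, and they may be much better off for it. A standard example is Asymmetric Cyclic Matching Pennies, studied by Kleinberg, Ligett, Piliouras and Tardos [8]. In this game the replicator dynamics attains the optimal social welfare in the limit, while the unique equilibrium can fall short of it by an arbitrarily large factor.

The example takes a few lines to state, but its analysis has remained difficult. In 2026, Biggar and Papadimitriou [2] still described the proof as "very long and technical." In this paper we give a short proof that uses only calculus, compactness, and the basic existence theory of differential equations.

### 1) Game definition and results summary

Three players, indexed modulo 3, each choose H or T. Player $i$ is paid for differing from player $i-1$, according to Figure 1. We allow any $M>0$.

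| player $i$ \ player $i-1$ | H | T |
|---|---|---|
| H | 0 | 1 |
| T | $M$ | 0 |

*Figure 1: Payoffs to player $i$.*

The main theorem of [8] (Theorem 3.10 there) says that for $M\ge 7$, the replicator dynamics converges to the 6-cycle of best responses unless all three players start with the same mixed strategy. The social welfare therefore tends to the optimum $M+1$, compared with $3M/(M+1)<3$ at the equilibrium.

We prove this for all $M>0$, including starting points on the boundary (Theorem 3.6). The appendix adds that a fully mixed trajectory off the diagonal accumulates on the entire cycle.

### 2) Related work: Convergence to cycles

For $M=1$ the game is Jordan's three-player matching pennies [7]. Gaunersdorfer and Hofbauer [6] proved convergence of the replicator dynamics to the 6-cycle in that case, where the social welfare is monotone.

This monotonicity fails in the asymmetric game. The proof in [8] reaches the boundary by using one potential function below the equilibrium welfare and another above it, with a separate argument near the equilibrium. It then cuts the trajectory at the times when a player crosses the equilibrium strategy, and estimates the pieces with further potential functions. We keep the outline of [8], first the boundary and then the cycle, as well as its log-odds coordinates. We need none of its regions, crossing times or estimates.

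Later work treats more general games but reaches different conclusions. Czechowski and Piliouras [4] apply a theorem of Mallet-Paret and Smith [10] to classify the limit sets of trajectories that stay away from the boundary in binary cyclic games. Biggar and Papadimitriou [2] prove that every cycle forming a sink component of a game's preference graph is an attractor. Abbadi, Laraki and Mertikopoulos [1] give a payoff condition for asymptotic stability that covers Jordan's game. The last two results concern starting points near the cycle. We know of no proof of the global statement for the asymmetric game other than that of [8].

### 3) Related work: Potential functions and limit sets

The maximum minus the minimum of the coordinates is a standard potential function for consensus dynamics, where it decreases (see Moreau [11]). Our main observation is that, in log-odds coordinates, it increases along the dynamics of this game.

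The remaining ideas are classical, and we prove the instances we need. Corollary 3.3 is the argument of LaSalle's invariance principle [9]. Excluding a limit point by following it backward to a repeller is familiar from Conley's theory [3]. The appendix follows the idea of the Butler–McGehee lemma (see [5]).

## 2 Preliminaries

Let $x_i$ be the probability that player $i$ plays H, so that a mixed profile is a point $\vec x\in[0,1]^3$. It is *fully mixed* if it lies in $(0,1)^3$, and it is *on the diagonal* if $x_1=x_2=x_3$. The *6-cycle* is the set

$$C=\{\vec x\in[0,1]^3:\ \min_i x_i=0,\ \max_i x_i=1\}.$$

It consists of the six edges of the cube that join, in cyclic order,

$$(0,1,0),\ (1,1,0),\ (1,0,0),\ (1,0,1),\ (0,0,1),\ (0,1,1).$$

Player $i$ expects $1-x_{i-1}$ from H and $Mx_{i-1}$ from T. The replicator dynamics is therefore

$$\dot x_i=x_i(1-x_i)\bigl(1-(M+1)x_{i-1}\bigr),\qquad i=1,2,3. \tag{1}$$

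The right side is polynomial, so solutions are unique and depend continuously on the starting point. By uniqueness, each coordinate is either always 0, always 1, or always strictly between them. Solutions thus remain in the cube and exist for all $t\in\mathbb R$.

When $0<x_i<1$, the *log-odds* $y_i=\ln\frac{x_i}{1-x_i}$ is a strictly increasing function of $x_i$, and (1) becomes

$$\dot y_i=1-(M+1)x_{i-1}. \tag{2}$$

The *limit set* $\Omega$ of a trajectory $\vec x(t)$ consists of all limits of sequences $\vec x(t_n)$ with $t_n\to\infty$. It is closed. Since the cube is compact, $\Omega$ is nonempty and the distance from $\vec x(t)$ to $\Omega$ tends to zero.

**Lemma 2.1.** *If $\vec z(s)$ solves (1) and $\vec z(0)\in\Omega$, then $\vec z(s)\in\Omega$ for every $s\in\mathbb R$.*

*Proof.* If $\vec x(t_n)\to\vec z(0)$, then $\vec x(t_n+s)\to\vec z(s)$ by continuous dependence. ∎

Exchanging H and T gives a symmetry, which is checked by substitution in (1).

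**Observation 2.2.** *If $\vec x(t)$ solves (1) with parameter $M$, then $(1,1,1)-\vec x(t/M)$ solves (1) with parameter $1/M$.*

The *social welfare* $SW$ is the sum of the three expected payoffs. It is 0 at HHH and TTT, and $M+1$ at each of the other six pure profiles. Taking expectations gives the following formula.

**Observation 2.3.** $SW(\vec x)=(M+1)\bigl(1-x_1x_2x_3-(1-x_1)(1-x_2)(1-x_3)\bigr).$

## 3 Analysis

Fix $M>0$ and a trajectory $\vec x(t)$ that starts off the diagonal, and let $\Omega$ be its limit set. Subsection 3.1 shows that every point of $\Omega$ has a coordinate equal to 0 or a coordinate equal to 1. Subsection 3.2 shows that it has both. We first record why this settles the question of welfare.

**Lemma 3.1.** *If $\min_i x_i(t)\to0$ and $\max_i x_i(t)\to1$, then $SW(\vec x(t))\to M+1$.*

*Proof.* Both products in Observation 2.3 tend to zero. ∎

### 3.1 Convergence to the boundary

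Define the *spread* of a fully mixed profile by

$$D(\vec x)=\max_i y_i-\min_i y_i .$$

It is continuous on $(0,1)^3$, and it is positive exactly off the diagonal.

**Lemma 3.2.** *Along any fully mixed trajectory that starts off the diagonal, the spread is strictly increasing for $t\ge0$.*

*Proof.* Write $D(t)$ for the spread at time $t$, and consider a time at which $D(t)>0$. The coordinates are not all equal. Going around the cycle of players, we can therefore find $i$ and $j$ with

$$x_i=\max_k x_k>x_{i-1}\qquad\text{and}\qquad x_j=\min_k x_k<x_{j-1}.$$

These two players are distinct. As there are only three players, one of them is the predecessor of the other.

- If $i=j-1$, then $x_{j-1}=x_i>x_{i-1}$.
- If $j=i-1$, then $x_{j-1}>x_j=x_{i-1}$.

In either case, (2) gives

$$\dot y_i-\dot y_j=(M+1)(x_{j-1}-x_{i-1})>0 .$$

We have $D\ge y_i-y_j$ at all times, with equality at time $t$. Hence $D(t+h)>D(t)$ for all sufficiently small $h>0$.

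Now let $\tau>0$. The maximum of $D$ on $[0,\tau]$ is at least $D(0)>0$, so by what we have just shown it is attained only at $\tau$. Thus $D(t)<D(\tau)$ whenever $0\le t<\tau$. ∎

**Corollary 3.3.** *The set $\Omega$ lies in the boundary of the cube.*

*Proof.* A trajectory that starts on the boundary stays there, so assume that $\vec x(0)$ is fully mixed. By Lemma 3.2, $D(\vec x(t))$ increases to a limit $L\in(0,\infty]$. By continuity, every fully mixed point of $\Omega$ has spread $L$, and so lies off the diagonal. If such a point existed, the trajectory through it would stay fully mixed, and it would stay in $\Omega$ by Lemma 2.1. Its spread would then be constant, contradicting Lemma 3.2. ∎

### 3.2 Convergence to the 6-cycle

We show that the corner $(0,0,0)$ is not a limit point, and that every profile containing a 0 but no 1 leads back to this corner.

**Lemma 3.4.** *The point $(0,0,0)$ is not in $\Omega$.*

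*Proof.* Let $S=x_1+x_2+x_3$. Since $\vec x(0)$ is off the diagonal, $S(0)>0$. By (1), $\dot S>0$ whenever $0<S<\frac1{M+1}$. Hence $S(t)\ge\min\{S(0),\frac1{M+1}\}$ for all $t\ge0$. ∎

**Lemma 3.5.** *Let $\vec z(s)$ solve (1). If $\vec z(0)$ has a coordinate equal to 0 and none equal to 1, then $\vec z(s)\to(0,0,0)$ as $s\to-\infty$.*

*Proof.* All limits here are as $s\to-\infty$. One coordinate is identically 0, so it suffices to show that $z_{i-1}\to0$ implies $z_i\to0$. This is clear if $z_i$ is identically 0. Otherwise $0<z_i<1$, and by (2) the derivative of the log-odds of $z_i$ tends to 1. Since time runs to $-\infty$, the log-odds tends to $-\infty$, which means that $z_i\to0$. ∎

The main theorem now follows.

**Theorem 3.6.** *Let $M>0$, and let $\vec x(0)\in[0,1]^3$ be off the diagonal. Then the replicator dynamics converges to the 6-cycle. That is, $\min_i x_i(t)\to0$ and $\max_i x_i(t)\to1$ as $t\to\infty$.*

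*Proof.* Suppose that some point of $\Omega$ has a coordinate equal to 0 and none equal to 1. The trajectory through this point lies in $\Omega$ by Lemma 2.1, and tends to $(0,0,0)$ in backward time by Lemma 3.5. Since $\Omega$ is closed, it contains $(0,0,0)$, contradicting Lemma 3.4.

This argument holds for every positive parameter. Applied to the reflected trajectory of Observation 2.2, it shows that no point of $\Omega$ has a coordinate equal to 1 and none equal to 0.

By Corollary 3.3, every point of $\Omega$ has a 0 or a 1 among its coordinates, so it must have both. Hence $\Omega\subseteq C$, and the distance from $\vec x(t)$ to $C$ tends to zero. ∎

The hypothesis is necessary, since a trajectory that starts on the diagonal stays there. Lemma 3.1 gives the consequence for welfare.

**Corollary 3.7.** *For every $M>0$ and every starting point off the diagonal, the social welfare under the replicator dynamics tends to the optimum $M+1$.*

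## 4 Conclusions

Convergence in Asymmetric Cyclic Matching Pennies comes down to two facts: the most extreme players move apart in log-odds, and the two unanimous profiles repel. Neither fact depends on the size of $M$, so the assumption $M\ge7$ can be dropped.

Lemma 3.2 does rely on the players sharing one payoff matrix, and on every two players being adjacent. It therefore does not address unequal payoffs or longer cycles of players.

## A The whole cycle is visited

The following complement is not used in the proof of Theorem 3.6. It shows that fully mixed play cannot settle on a proper part of the cycle.

**Proposition A.1.** *If $\vec x(0)$ is fully mixed and off the diagonal, then $\Omega=C$.*

*Proof.* On an edge of $C$, the log-odds of the free coordinate has constant derivative $1$ or $-M$. Each open edge is therefore a single trajectory, which runs from one vertex to the next in the order listed in Section 2. By Lemma 2.1 and closedness, if $\Omega$ meets an open edge then it contains the closed edge. Since $\emptyset\ne\Omega\subseteq C$, it follows that $\Omega$ contains a vertex. It remains to show that whenever $\Omega$ contains a vertex $\vec v$, it meets the open edge leaving $\vec v$.

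Exactly one player $i$ has $v_i=v_{i-1}$, and the edge leaving $\vec v$ is the one along which $x_i$ varies. Fix $0<\varepsilon<\min\{1,M\}/(M+1)$. While $\|\vec x-\vec v\|_\infty\le\varepsilon$, equation (2) shows that each $x_k$ moves toward $1-v_{k-1}$, with $|\dot y_k|$ bounded away from zero. So from any fully mixed point of this box, $|x_i-v_i|$ reaches $\varepsilon$ in finite time, and until then $|x_k-v_k|$ decreases for both $k\ne i$.

Take $t_n\to\infty$ with $\vec x(t_n)\to\vec v$ and $\|\vec x(t_n)-\vec v\|_\infty<\varepsilon$. Let $t_n'$ be the first time after $t_n$ at which $|x_i-v_i|=\varepsilon$. Then $\vec x(t_n')$ converges to the point of the outgoing edge at distance $\varepsilon$ from $\vec v$, so this point belongs to $\Omega$. ∎
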